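# Client-only Sampling of Any Log-Concave Target in Õ(√d) Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds a fixed number of clients need to sample from $\exp(-\sum_i f_i(x))$ on $\mathbb R^d$, when each convex potential $f_i$ is known to one client. With polynomial-size messages, the answer is $\Delta\sqrt{\min\{\kappa,d\}}$ up to a factor $d^{o(1)}$. Here $\Delta$ is the largest distance between clients and $\kappa\le\infty$ is the condition number.

For $n$ clients with arbitrary convex potentials, including private hard constraints, our sampler uses $\tilde O(\Delta\sqrt{nd})$ rounds and a total of $\tilde O(nd^2)$ bits per edge. Its dependence on the accuracy is polylogarithmic. It needs no smoothness, strong convexity, warm start or preconditioner. The lower bound applies to every randomized protocol. It holds even for smooth, strongly convex potentials with a common, publicly known minimizer.

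## 1 Introduction

We consider a target

$$\pi(x)\propto\exp\Big(-\sum_{i=1}^n f_i(x)\Big),\qquad x\in\mathbb R^d,\tag{1}$$

whose potentials are held by different nodes of a network. Such targets arise in Bayesian inference when the data cannot be pooled. The main cost of sampling is then the number of times that neighbors must communicate.

Yuan, Fan, Liang and Chen give a client-only Gibbs sampler for (1). Each client keeps a copy of $x$, and neighboring copies are tied by a quadratic penalty. For $\alpha$-strongly convex, $\beta$-smooth potentials with a common minimizer, they reach total variation (TV) error $\epsilon$ in

$$\tilde O\Big(\frac{n^2\kappa^2d}{\epsilon^2(1-\lambda_2)}\Big)$$

rounds, where $\kappa=\beta/\alpha$ and $1-\lambda_2$ is the spectral gap of the network. Their clients solve whole local sampling problems, so the method also makes sense for non-smooth targets. For those, only asymptotic convergence is shown. The authors ask for a more efficient augmented distribution and for lower communication cost.

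This leads to a basic question. If clients can compute freely with their own potentials, how much interaction is needed, and does it have to grow with the condition number? We show that the cost grows like $\sqrt\kappa$ until $\kappa$ is about $d$, and then stops growing.

Our sampler uses a different augmentation. The variable $x$ is extended to a random field $\phi:\mathbb R^2\to\mathbb R^d$ whose value at the origin has exactly the desired law. That value is determined to high accuracy by polylogarithmically many vector coefficients. The coefficients minimize a sum of convex functions, each of which depends on one client's potential. Consensus can therefore be imposed exactly, by an interior-point method in which every client supplies its own barrier.

Our contributions are as follows.

- We sample any log-concave target (1) in $\tilde O(\Delta\min\{\sqrt\kappa,\sqrt{nd},d\})$ rounds (Theorem 5.3). To our knowledge, this is the first round bound for general log-concave targets that is sublinear in the dimension.
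- We prove that two clients at distance $\Delta$ need $\Omega(\Delta\min\{\sqrt\kappa,d^{1/2-o(1)}\})$ rounds under the assumptions of Yuan et al. (Theorem 6.1). The hard instances can be minimized with no communication at all.
- We obtain a neighbor-only sampler that converges for every step size, and whose limiting error does not depend on the step size (Remark 5.4).

The two bounds match up to $d^{o(1)}$ when $n=d^{o(1)}$. We do not determine the optimal dependence on $n$, and we do not charge for local computation.

## 2 Related works

**Distributed sampling.** Decentralized Langevin methods (Gürbüzbalaban et al., 2021) and split Gibbs samplers (Vono et al., 2022) have costs polynomial in $\kappa$ and $1/\epsilon$. Liang et al. (2026) obtain $O((d/\epsilon^2)^{1/3})$ rounds for well-conditioned targets by federated Hamiltonian Monte Carlo. Centralized samplers can also be simulated over a network. The parallel sampler of Anari et al. (2024) gives $\tilde O(\kappa)$ global exchanges, and OpenAI (2026) needs $d^{o(1)}$ queries when $\kappa=2$. For general log-concave targets, simulating the algorithms of Kook and Vempala (2026) and Liu et al. (2026) query by query takes $\tilde O(d^{5/2})$ exchanges in near-isotropic position and $\tilde O(d^3)$ when rounding is needed.

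**Sampling by optimization.** Gaussians can be sampled by minimizing a randomly perturbed energy (Papandreou and Yuille, 2010). Parisi and Sourlas (1979) discovered that a random elliptic equation in the plane has a Gibbs measure as its one-point marginal. Rigorous versions are due to Klein et al. (1984) and Albeverio et al. (2020). Section 4 is based on this phenomenon. We need a version with a Gaussian kernel in place of the Green's function, and we prove it directly.

**Distributed optimization.** Tsitsiklis and Luo (1987) introduced the two-party model and a cutting-plane protocol. Ghadiri et al. (2024) study the communication cost of interior-point methods for linear programs. Lazy Hessian updates go back to Karmarkar (1984), and our schedule follows the idea of Cohen et al. (2019). The $\sqrt\kappa$ lower bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) restrict the form of the iterates. Nanongkai et al. (2011) used pointer chasing to obtain round lower bounds proportional to the diameter.

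## 3 Preliminaries

### 3.1 Problem setting

The $n\ge2$ clients are nodes of a connected graph. Any other nodes hold no data. Let $\Delta$ be the largest distance between two clients. In one round, each node sends a string of bits to each neighbor. Client 1 outputs the sample.

An *exchange* consists of gathering or summing messages along a shortest-path tree rooted at client 1, and broadcasting a reply. It takes at most $2\Delta$ rounds.

**Assumption 3.1.** Each $f_i:\mathbb R^d\to(-\infty,\infty]$ is closed and convex. For a known $R\ge3$, we have $|f_i|\le R$ on the ball $B(0,1/R)$ and $\mathbf E_\pi|X|^2\le R^2$.

The parameter $R$ enters only through logarithms. The next assumption is optional, and we set $\kappa=\infty$ when it is not made.

**Assumption 3.2.** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth for known $\alpha,\beta$, and $\kappa=\beta/\alpha$.

### 3.2 Notation

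Put $L=\log(ndR/\epsilon)$. The notation $\tilde O$ hides fixed powers of $L$, and $C$ denotes universal constants. We write $\|h\|_H^2=h^\top Hh$. For positive definite matrices,

$$\mathsf d(H,H')=\|\log(H^{-1/2}H'H^{-1/2})\|_F$$

is the geodesic distance for the length element $\|H^{-1/2}\,dH\,H^{-1/2}\|_F$.

### 3.3 Background

We use the standard bound $\mathbf EV\le\min V+d$ for a log-concave law proportional to $e^{-V}$, and the following three results.

**Lemma 3.3** (Path following; Nesterov and Nemirovskii, 1994). *Let $\Phi$ be a $\vartheta$-self-concordant barrier for a convex body of diameter $e^{O(L)}$ that contains a given unit ball, with $\vartheta\le e^{O(L)}$. A linear function of norm $e^{O(L)}$ can be minimized to accuracy $e^{-O(L)}$ in $O(\sqrt\vartheta L)$ Newton steps, each of local norm at most $1/2$. Each step needs $\nabla\Phi$ to accuracy $e^{-O(L)}$ and $\nabla^2\Phi$ within a spectral factor $e^{\pm\epsilon_0}$, where $\epsilon_0>0$ is universal. The iterates stay at distance $e^{-O(L)}$ from the boundary.*

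**Lemma 3.4** (Entropic barrier). *For a convex body $\mathcal B\subset\mathbb R^p$, the Legendre transform of $\theta\mapsto\log\int_{\mathcal B}e^{\langle\theta,x\rangle}dx$ is a $p$-self-concordant barrier (Bubeck and Eldan, 2019; Chewi, 2023). Its Hessian satisfies*

$$\mathsf d\big(H(x),H(x+h)\big)\le C\sqrt{\log p}\,\|h\|_{H(x)}\qquad\text{if }\|h\|_{H(x)}\le1/2.$$

The last inequality is the strong self-concordance bound of Laddha et al. (2020), integrated along the segment, with the bound of Klartag (2023) on the KLS constant.

**Lemma 3.5** (Pointer chasing; Yehudayoff, 2020). *Two parties hold independent uniformly random maps $\mathsf p_1,\mathsf p_2:[N]\to[N]$. Starting at $a_0=1$, apply the maps alternately to obtain $a_1,a_2,\dots$. Any protocol with at most $t-2$ messages that finds the parity of $a_t$ with probability $2/3$ communicates $\Omega(N/t)-O(t\log N)$ bits.*

## 4 Analysis of the Augmented Field

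In this section we treat a regularized target $\nu\propto\exp(-|x|^2/2-U(x))$. Section 5 reduces (1) to this form without communication.

**Assumption 4.1.** The function $U$ is convex and $C^\infty$, with $|\nabla U|\le G$ and $\nabla^2U\preceq bI$ for some $b\ge2$. Each higher derivative is bounded.

Let $\tau=\int_{\mathbb R^2}e^{-|r|^2/2}dr$, which is also the circumference of the unit circle. Let $k(r)=\tau^{-1}e^{-|r|^2/2}$, and let $\mathcal K$ denote convolution with $k$. For $a\in\{0,1,2,\dots\}^2$, write $|a|=a_1+a_2$ and define

$$e_a(r)=e^{-|r|^2/2}\frac{r_1^{a_1}r_2^{a_2}}{\sqrt{a_1!\,a_2!}},\qquad\text{so that}\qquad\sum_ae_a(r)e_a(r')=\tau k(r-r').\tag{2}$$

For coefficients $c_a\in\mathbb R^d$, put $\phi_c=\sum_ac_ae_a$. Note that $\phi_c(0)=c_0$. Let the $Z_a$ be independent standard Gaussian vectors. Then $\psi=\phi_Z$ is a smooth stationary Gaussian field. The augmented field is the solution of

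$$\phi=\psi-\mathcal K[\nabla U(\phi)].\tag{3}$$

We first record that the linearized equation is local, on a length scale that depends only logarithmically on $b$. The proof is in Appendix A.1.

**Lemma 4.2.** *Let $H$ be a measurable matrix field on $\mathbb R^2$ with $0\preceq H\preceq bI$. The operator $\mathcal R=(I+\mathcal KH)^{-1}\mathcal K$ on $L^2(\mathbb R^2;\mathbb R^d)$ is self-adjoint and has a continuous kernel satisfying*

$$\|\mathcal R(r,r')\|\le Cb\,e^{-\lambda|r-r'|},\qquad\lambda=(1+2\log 2b)^{-1/2}.$$

*The operator $\mathcal T=I-\mathcal RH$ is a two-sided inverse of $I+\mathcal KH$ on functions of polynomial growth.*

For $\rho<\infty$, let $c^\rho$ minimize the strongly convex function

$$\frac12\sum_a|c_a-Z_a|^2+\frac1\tau\int_{|r|\le\rho}U(\phi_c(r))\,dr\tag{4}$$

over $c-Z\in\ell^2$.

**Theorem 4.3.** *Under Assumption 4.1, equation (3) has a unique solution. It satisfies $\phi(0)\sim\nu$ and*

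$$|\phi(0)-c_0^\rho|\le CbG\lambda^{-2}e^{-\lambda\rho/2}.$$

*Proof.* **Existence and uniqueness.** Let $w_\rho$ be the indicator of the disc of radius $\rho$, and let $\phi^\rho=\phi_{c^\rho}$. By (2), the optimality condition for (4) gives

$$\phi^\rho=\psi-\mathcal K[w_\rho\nabla U(\phi^\rho)].$$

For $\rho'>\rho$, subtraction yields

$$(I+\mathcal Kw_\rho\bar H)(\phi^{\rho'}-\phi^\rho)=-\mathcal K\big[(w_{\rho'}-w_\rho)\nabla U(\phi^{\rho'})\big],$$

where $\bar H$ is the average of $\nabla^2U$ along the segment between the two fields. Lemma 4.2 gives

$$|\phi^{\rho'}(r)-\phi^\rho(r)|\le CbG\int_{|z|\ge\rho}e^{-\lambda|r-z|}dz.$$

Hence $\phi^\rho$ converges locally uniformly to a solution of (3), with the stated error at the origin. The difference of two solutions is bounded and lies in the kernel of some $I+\mathcal K\bar H$. It is therefore zero.

**Derivatives.** From now on let $H=\nabla^2U(\phi)$, with the corresponding operators $\mathcal R$ and $\mathcal T$. The same subtraction shows that the derivative of $\phi$ along a bounded perturbation $h$ of $\psi$ is $\mathcal Th$. By the resolvent identity, the derivative of $\mathcal T$ along $h$ is

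$$-\mathcal R\,\nabla^3U(\phi)[\mathcal Th]\,\mathcal T.\tag{5}$$

Almost surely $\partial_j\psi$ has polynomial growth. Differentiating (3) in $r_j$ thus gives $\partial_j\phi=\mathcal T\partial_j\psi$.

**A commutator identity.** Let $e_{a,l}$ be $e_a$ times the $l$-th coordinate vector of $\mathbb R^d$. Define

$$\Gamma_j(r,r')=\sum_{a,l}(\mathcal T\partial_je_{a,l})(r)\,(\mathcal Te_{a,l})(r')^\top.$$

We have $\sum_ae_a^2=\sum_a(\partial_je_a)^2=1$ everywhere. By Cauchy–Schwarz and Lemma 4.2, this series and those below converge absolutely, with deterministic bounds.

Since $\partial_jk=-r_jk$, equation (2) shows that $\Gamma_j$ is the kernel of $-\tau\,\mathcal T[r_j,\mathcal K]\mathcal T^*$. Here $r_j$ denotes multiplication by a coordinate, which commutes with $H$. Taking the commutator of $r_j$ with $(I+\mathcal KH)\mathcal R=\mathcal K$ gives

$$[r_j,\mathcal R]=\mathcal T[r_j,\mathcal K](I-H\mathcal R)=\mathcal T[r_j,\mathcal K]\mathcal T^*.$$

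Consequently,

$$\Gamma_j(r,r')=-\tau\,(r-r')_j\,\mathcal R(r,r').\tag{6}$$

In particular, $\Gamma_j$ vanishes on the diagonal.

**Integration by parts.** Fix $A\in C_c^\infty(\mathbb R^d)$ and a coordinate $i$. Set $S(x)=x_i+\partial_iU(x)$ and

$$P(r)=\mathbf E\big[A(\phi(0))\,S(\phi(r))\big].$$

Then

$$\partial_jP(r)=\sum_{a,l}\mathbf E\Big[Z_{a,l}\,A(\phi(0))\,\nabla S(\phi(r))^\top(\mathcal T\partial_je_{a,l})(r)\Big].$$

Integrate by parts in $Z_{a,l}$ and sum over $a,l$. The derivative can fall on three factors. On $\nabla S$, it produces a term linear in $\Gamma_j(r,r)$. On $\mathcal T$, by (5), it produces an integral of terms linear in $\Gamma_j(z,z)$. Both vanish. On $A$, it produces $\nabla S^\top\Gamma_j(r,0)\nabla A$. Thus (6) gives

$$\nabla P(r)=-\tau\,r\,Q(r),\qquad Q(r)=\mathbf E\big[\nabla S(\phi(r))^\top\mathcal R(r,0)\nabla A(\phi(0))\big].$$

Let $\bar P(s)$ be the average of $P$ on the circle of radius $s$. Integrating along rays, we obtain

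$$P(0)-\bar P(s)=\int_{|r|\le s}Q(r)\,dr.\tag{7}$$

**Identifying the law.** Since $Q$ is integrable, $\bar P(s)$ has a limit as $s\to\infty$. By (3),

$$\phi+\nabla U(\phi)=\psi+(I-\mathcal K)\nabla U(\phi).$$

The average of the right side over a growing disc tends to zero in $L^1$, because $\psi$ has integrable covariance and $\nabla U$ is bounded. The disc averages of $P$ therefore tend to zero, and so does $\bar P(s)$.

Next, integrate the kernel identity $(I+\mathcal KH)\mathcal R=\mathcal K$ in its first variable. Since $\int k=1$, this gives

$$\int(I+H(r))\mathcal R(r,0)\,dr=I.$$

The vector $\nabla S(\phi(r))$ is the $i$-th column of $I+H(r)$, so $\int Q=\mathbf E\,\partial_iA(\phi(0))$. With $X=\phi(0)$, equation (7) becomes

$$\mathbf E\big[A(X)(X_i+\partial_iU(X))\big]=\mathbf E\,\partial_iA(X)$$

for all $A$ and $i$. Hence the law of $X$, multiplied by $e^{|x|^2/2+U}$, has zero distributional gradient. Therefore $X\sim\nu$. $\square$

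We now discard all but polylogarithmically many coefficients.

**Proposition 4.4.** *Suppose that $b,G,1/\delta\le e^{O(L)}$. Choose $\rho=O(L^{3/2})$ large enough and $m=\lceil8\rho^2\rceil$. Let $c^*$ minimize (4) with only the coefficients $|a|\le m$ retained. Then $\mathbf E|c^*_0-\phi(0)|\le\delta$. The truncated objective has $p=O(dL^6)$ variables, and is $1$-strongly convex and $(1+b)$-smooth.*

*Proof.* For $|r|\le\rho$,

$$\sum_{|a|>m}e_a(r)^2=\mathbf P\big(\mathrm{Poisson}(|r|^2)>m\big)\le e^{-m}.$$

The optimality condition for (4) gives $|c^\rho-Z|_{\ell^2}\le G\rho^2$. The discarded part $\chi=\sum_{|a|>m}c^\rho_ae_a$ therefore satisfies

$$\mathbf E|\chi(r)|\le e^{-m/2}(\sqrt d+G\rho^2)$$

on the disc. At the point $(c^\rho_a)_{|a|\le m}$, the gradient of the truncated objective has norm at most $\tau^{-1}b\int_{|r|\le\rho}|\chi|$. By strong convexity,

$$\mathbf E|c_0^*-c_0^\rho|\le b\rho^2e^{-m/2}(\sqrt d+G\rho^2).$$

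Combine this with Theorem 4.3, noting that $\lambda^{-1}=O(\sqrt L)$. Finally, (2) and $\|\mathcal K\|\le1$ give $\tau^{-1}\int|\phi_c|^2\le|c|^2$, which proves the smoothness bound. $\square$

## 5 Analysis of Distributed Sampling over a Network

The clients first regularize their own potentials. The proof of the following lemma is in Appendix A.2.

**Lemma 5.1.** *Under Assumption 3.1, after a public rescaling of $x$, each client can form from $f_i$ alone a convex $e^{O(L)}$-Lipschitz function $u_i$ with $u_i(0)=0$, such that:*

- *$U=\sum_iu_i$ satisfies Assumption 4.1 with $b,G\le e^{O(L)}$;*
- *$\mathrm{TV}(\nu,\pi)\le C\epsilon$.*

*If Assumption 3.2 also holds with $\kappa\le nd$, one can take $b=2\kappa$.*

The objective (4) is linear in $U$. The truncated program therefore splits over the clients:

$$\min_{c\in\mathbb R^p}\ \frac12|c-Z|^2+\sum_{i=1}^nF_i(c),\qquad F_i(c)=\frac1\tau\int_{|r|\le\rho}u_i(\phi_c(r))\,dr.\tag{8}$$

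---

**Algorithm 1** Client-only sampling of a log-concave target

**Input:** potentials $f_i$ and accuracy $\epsilon$.

Step 1: Each client forms $u_i$ and $F_i$, with $s=\epsilon/\sqrt{d(1+b)}$ and $\delta=\epsilon s$.

Step 2: Client 1 draws $Z\sim\mathcal N(0,I_p)$.

Step 3: The clients find $\hat c$ within distance $\delta$ of the minimizer of (8).

Step 4: Client 1 draws $\xi\sim\mathcal N(0,I_d)$ and outputs $\hat c_0+s\xi$, in the original scale.

---

In Step 3, sending a full Hessian at every Newton step would cost at least $d^{5/2}$ bits. The next proposition avoids this by sending only large changes.

**Proposition 5.2.** *Let $n\le p$, and let client $i$ hold a convex function $\bar F_i$ with $|\bar F_i|\le R_2$ on $B(0,R_1)\subset\mathbb R^p$. Suppose that $p,R_1,R_2\in[2,e^{O(L)}]$. Then $\sum_i\bar F_i$ can be minimized over this ball to accuracy $e^{-O(L)}$ with $O(\sqrt{np}\,L)$ exchanges and a total of $\tilde O(np^2)$ bits per edge.*

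*Proof.* Client $i$ forms the entropic barrier $\Phi_i$ of

$$\mathcal B_i=\{(c,z_i):|c|\le R_1,\ \bar F_i(c)\le z_i\le3R_2\}.$$

The sum $\Phi(c,z)=\sum_i\Phi_i(c,z_i)$ is an $n(p+1)$-self-concordant barrier. Its domain contains the unit ball around $c=0$, $z_i=2R_2$. By Lemma 3.3, we can minimize $\sum_iz_i$ in $T=O(\sqrt{np}\,L)$ steps. The gradient and the iterate each have $p+n$ entries. It remains to communicate the Hessians.

Let $H_i^t$ be the Hessian of $\Phi_i$ at step $t$. The squared local norms of a step in the barriers $\Phi_i$ sum to at most $1/4$. Lemma 3.4 and Cauchy–Schwarz therefore give

$$\sum_i\mathsf d(H_i^{t'},H_i^t)^2\le O(L)\,(t-t')^2.\tag{9}$$

Each client sends $H_i^0$ in full. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$. Client $i$ diagonalizes its two Hessians simultaneously:

$$H_i^{t'}=W^\top W,\qquad H_i^t=W^\top\Lambda W.$$

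Put $\eta=\epsilon_0/(4+4\log_2T)$. Let $\tilde\Lambda$ be $\Lambda$ with every diagonal entry in $[e^{-\eta},e^\eta]$ replaced by $1$, and let $M=W^{-1}\tilde\Lambda^{1/2}W$. The client sends $M-I$ in factored form. Client 1 sets

$$\tilde H_i^t=M^\top\tilde H_i^{t'}M.$$

The matrix $M^\top H_i^{t'}M=W^\top\tilde\Lambda W$ is within a factor $e^{\pm\eta}$ of $H_i^t$. Passing from $t$ to $t'$ removes one nonzero binary digit. By induction, $\tilde H_i^t$ is within $e^{\pm\epsilon_0/2}$ of $H_i^t$. All Hessians have eigenvalues between $e^{-O(L)}$ and $e^{O(L)}$, so $O(L^2)$ bits per number make the rounding error negligible.

The rank of $M-I$ is at most $\mathsf d(H_i^{t'},H_i^t)^2/\eta^2$. At most $T/2^j$ steps have a given $j$. By (9), the sum of all transmitted ranks is at most

$$\sum_{j\le\log_2T}\frac T{2^j}\cdot\frac{O(L)\,4^j}{\eta^2}=\tilde O(T^2)=\tilde O(np).$$

Each unit of rank costs $2(p+1)$ numbers, and each step takes one exchange. $\square$

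**Theorem 5.3.** *Under Assumption 3.1, the clients can produce a sample within TV distance $\epsilon$ of $\pi$ in*

$$\tilde O\big(\Delta\min\{\sqrt\kappa,\ \sqrt{nd},\ d\}\big)$$

*rounds, sending a total of $\tilde O(\min\{n,d\}\,d^2)$ bits over each edge.*

*Proof.* We first bound the error of Algorithm 1. With probability at least $1-\epsilon$, we have $|Z|\le\sqrt{p/\epsilon}$. On this event, the minimizer $c^*$ of (8) lies in a known ball of radius $e^{O(L)}$, because $|c^*-Z|\le G\rho^2$. We run Step 3 on this event and count its complement as error.

Let $X=\phi(0)\sim\nu$. Two Gaussians with covariance $s^2I$ have TV distance at most $1/s$ times the distance between their means. By Proposition 4.4, the output is thus within $\epsilon+2\delta/s=3\epsilon$ of the law of $X+s\xi$. Moreover,

$$\mathrm{TV}\big(\nu*\mathcal N(0,s^2I),\nu\big)\le s\,\mathbf E_\nu|\nabla\log\nu|\le s\sqrt{d(1+b)}=\epsilon.$$

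Together with Lemma 5.1, the total error is $C\epsilon$. We replace $\epsilon$ by $\epsilon/C$.

It remains to implement Step 3. Give the quadratic term in (8) to client 1. By strong convexity, objective accuracy $\delta^2/2$ suffices. We use the branch that attains the minimum in the statement.

- For the bound $\sqrt{nd}$, apply Proposition 5.2 with $p=O(dL^6)$.
- For the bound $d$, use the center-of-gravity method. It needs $O(pL)$ gradient sums.
- For the bound $\sqrt\kappa$, take $b=2\kappa$ in Lemma 5.1. Nesterov's accelerated method then needs $O(\sqrt\kappa L)$ gradient sums.

Each gradient sum takes one exchange and $\tilde O(d)$ bits per edge. $\square$

*Remark* 5.4 (Any step size). Suppose that all nodes are clients and the graph is bipartite. Give client $i$ the function

$$\frac{|c|^2}{2n}-\frac{\langle Z^{(i)},c\rangle}{\sqrt n}+F_i(c),$$

where $Z^{(i)}$ is a private standard Gaussian vector. Up to a constant, these functions sum to the objective (8). Two-block ADMM updates the two sides of the graph alternately, as the block Gibbs sampler does. It converges to $c^*$ for every penalty parameter (Eckstein and Bertsekas, 1992). The step size therefore affects only the speed of this sampler and not its limiting error.

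## 6 Lower Bound

**Theorem 6.1.** *Fix $\gamma\ge1$, and let $d$ and $\kappa$ exceed a constant depending on $\gamma$. Consider two clients at distance $\Delta$ in a network with at most $d^\gamma$ nodes and messages of at most $d^\gamma$ bits. Suppose that a randomized protocol samples (1) to TV error $1/10$ whenever Assumption 3.2 holds with $\alpha=1/2$ and both potentials are minimized at the origin. Then it needs*

$$\Omega\Big(\Delta\min\big\{\sqrt\kappa,\ \sqrt d\,e^{-O_\gamma(\sqrt{\log d\,\log\log d})}\big\}\Big)$$

*rounds. The hard instances satisfy Assumption 3.1 with $R=O(d)$.*

We encode sequences of pointers as points of two convex sets. Nearly orthogonal codewords create a small error at every step, and these errors would normally accumulate. To prevent this, we store each step at an address that depends on earlier pointers. Two sequences that have separated then rarely use the same address.

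### 6.1 An encoding of pointer sequences

A *path* is a sequence $\mathbf a=(a_0,\dots,a_K)\in[N]^{K+1}$ with $a_0=1$. Two paths *split* at step $t$ if $a_t=a_t'$ and $a_{t+1}\ne a_{t+1}'$.

**Lemma 6.2.** *Let $q\ge2$ and $K\le q^J$. There are unit vectors $x(\mathbf a)$ and $\theta(\mathbf a)$, in dimension at most $q^{2J+2}(C\log N)^{2J+1}$, with the following properties.*

1. *$\langle\theta(\mathbf a),x(\mathbf a)\rangle=0$.*
2. *If distinct paths split only at even steps, then $\langle\theta(\mathbf a),x(\mathbf a')\rangle\ge1/(4K)$. If they split only at odd steps, this inner product is at most $-1/(4K)$.*
3. *The coordinates form $K$ groups. If $a_t\ne a_t'$, the restrictions of $x(\mathbf a)$ and $x(\mathbf a')$ to group $t$ are at distance at least $K^{-1/2}$.*

*Proof.* Choose maps $h_a:\{0,\dots,q-1\}\to[q]$, for $a\in[N]$, such that any two agree in at most $\ell=\lceil C\log N\rceil$ places. Random maps have this property with positive probability.

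Write $t<K$ in base $q$ with digits $t_1,\dots,t_J$, most significant first. Let $t^{(j)}$ be $t$ with digits $j,\dots,J$ set to zero. The *address* of step $t$ is

$$\big(h_{a_{t^{(1)}}}(t_1),\dots,h_{a_{t^{(J)}}}(t_J)\big)\in[q]^J.$$

Fix two distinct paths, and call a step *aligned* if its two addresses coincide. Let $S$ be the number of aligned splits. Let $E$ be the number of aligned steps with $a_t\ne a_t'$. We claim that

$$S\ge1,\qquad E\le Jq\ell^J\,S.\tag{10}$$

View the steps as leaves of a $q$-ary tree of intervals. Call a node at depth $j$ *aligned* if the first $j$ address symbols of the two paths agree on it. Call it *equal* if the paths agree at its first time. The root is both aligned and equal. Every child of an aligned equal node is aligned. An aligned unequal node has at most $\ell$ aligned children.

Charge each aligned unequal leaf to its lowest equal ancestor $v$. This ancestor is aligned, and it receives at most $q\ell^J$ charges. Its interval contains a split. The first such split is aligned, because the paths agree from the start of $v$ until that step. Each leaf has $J$ proper ancestors, so at most $JS$ nodes receive charges. The same argument at the root shows that the first split is aligned. This proves (10).

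Put $\mu=1/(8Jq\ell^J)$. Choose unit vectors $w(a)$ and $w(a,a')$ in dimension $O(\mu^{-2}\log N)$ whose distinct pairs have inner products in $[-\mu,\mu]$. Allocate one block of coordinates to each pair of a step and an address. In the block selected by the path at step $t$, set

$$x(\mathbf a)=\frac{\big(w(a_t),\,w(a_t,a_{t+1})\big)}{\sqrt{2K}},\qquad\theta(\mathbf a)=(-1)^t\frac{\big(w(a_t),\,-w(a_t,a_{t+1})\big)}{\sqrt{2K}}.$$

All other blocks are zero. Properties 1 and 3 and the dimension bound follow directly. Also,

$$2K\langle\theta(\mathbf a),x(\mathbf a')\rangle=\sum_{t\text{ aligned}}(-1)^tg_t,$$

where $g_t=\langle w(a_t),w(a_t')\rangle-\langle w(a_t,a_{t+1}),w(a_t',a_{t+1}')\rangle$.

We have $g_t=0$ if both pointers agree, $g_t\ge1-\mu$ at a split, and $|g_t|\le2\mu$ if $a_t\ne a_t'$. If all splits are even, (10) bounds the sum below by $(1-\mu)S-2\mu E\ge1/2$. The odd case is symmetric. $\square$

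### 6.2 Proof of Theorem 6.1

**The instances.** Let $N=\lceil d^{3\gamma+3}\rceil$ and $J=\lceil\sqrt{\log d/\log\log d}\rceil$. Take the largest $q$ for which the dimension bound in Lemma 6.2 is at most $d/2-1$. Then

$$q^J\ge\sqrt d\,e^{-O_\gamma(\sqrt{\log d\,\log\log d})}.$$

Let $K\le q^J$ be the largest integer for which $\Lambda=10^9K^2$ satisfies $1+2\Lambda\le\kappa$.

The clients receive the maps of Lemma 3.5. Let $\mathcal P_1$ be the set of paths with $a_{t+1}=\mathsf p_1(a_t)$ at odd steps. Let $\mathcal P_2$ be the set with $a_{t+1}=\mathsf p_2(a_t)$ at even steps. Exactly one path $\mathbf a^*$ lies in both. Write $x^*=x(\mathbf a^*)$ and $\theta^*=\theta(\mathbf a^*)$.

Decompose $v\in\mathbb R^d$ as $(s,y,z)$, where $s$ is a scalar, $y$ lies in the space of Lemma 6.2, and $z$ has at least $d/2$ coordinates. Define

$$\mathcal C_i=\big\{(s,y,z):\ |z|\le s,\ y\in s\cdot\mathrm{conv}\{x(\mathbf a):\mathbf a\in\mathcal P_i\}\big\},$$

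$$f_i(v)=\frac{|v|^2}4+\frac\Lambda2\,\mathrm{dist}(v,\mathcal C_i)^2.$$

Each $\mathcal C_i$ is a closed convex cone. Hence $f_i$ is $\frac12$-strongly convex, $(\frac12+\Lambda)$-smooth and minimized at the origin.

**A sample is close to both cones and far from the origin.** Let $V=f_1+f_2$. Since $\mathbf E_\pi V\le d$, with probability at least $0.95$ we have

$$\max_i\mathrm{dist}(v,\mathcal C_i)\le\delta:=\sqrt{40d/\Lambda}.$$

Let $\mathcal E=\{|v|\le0.1\sqrt d\}$ and $\sigma=0.2\sqrt d$. Consider the map

$$\Psi(s,y,z)=(s+\sigma,\ y+\sigma x^*,\ 2z).$$

Suppose that $v\in\mathcal E$ and $(s_i,y_i,z_i)\in\mathcal C_i$. Since $|2z|\le\sigma$, the point $(s_i+\sigma,y_i+\sigma x^*,2z)$ lies in $\mathcal C_i$. Thus $\Psi$ does not increase the distance from $v$ to either cone. Also $|\Psi v|\le\sqrt d/2$, so $V(\Psi v)\le V(v)+d/8$. The Jacobian of $\Psi$ is at least $2^{d/2}$. It follows that

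$$\pi(\mathcal E)\le2^{-d/2}e^{d/8}\le0.01.$$

**A sample reveals most pointers.** Take $v\notin\mathcal E$ within $\delta$ of both cones, and let $(s_i,y_i,z_i)$ be its projections onto them. Points of $\mathcal C_1$ have norm at most $\sqrt3\,s_1$, so $s\ge0.04\sqrt d$.

Write $y_1=\sum_{\mathbf a\in\mathcal P_1}\omega_{\mathbf a}x(\mathbf a)$, with nonnegative weights summing to $s_1$. Paths in $\mathcal P_1$ split from $\mathbf a^*$ only at even steps, and paths in $\mathcal P_2$ only at odd steps. By Lemma 6.2,

$$\frac{s_1-\omega_{\mathbf a^*}}{4K}\le\langle\theta^*,y_1\rangle\le\langle\theta^*,y_1-y_2\rangle\le2\delta.$$

Hence $|y-sx^*|\le18K\delta$, and $|y/s-x^*|\le0.1$ by the choice of $\Lambda$.

Decode each group of $y/s$ by the nearest codeword. By property 3, a wrong pointer requires squared error at least $1/(4K)$ in its group. At most $0.04K$ pointers are therefore wrong. Allowing for the TV error, this event has probability at least $0.84$. Averaging over $K/2\le t<K$, some fixed $a_t^*$ in this range is recovered with probability greater than $2/3$ on uniformly random inputs.

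**Simulation by two parties.** Suppose that the protocol takes $T\le\Delta K$ rounds, and make all its coins public. Divide time into blocks of $\Delta$ rounds.

At the start of a block, suppose that both parties know everything the two clients have sent. They then know the state of every other node. A new message from one client cannot affect what the other sends during that block. Each party can therefore compute its client's outgoing messages for the whole block, and the parties swap them.

This gives a two-party protocol for the parity of $a_t^*$ with at most $2\lceil T/\Delta\rceil+1$ messages and $O(d^{3\gamma+1})$ bits. The number of bits is below the bound in Lemma 3.5. Hence $2\lceil T/\Delta\rceil+1\ge K/2-1$, so $T\ge\Delta(K/4-2)$. $\square$

*Remark* 6.3 (More clients). For $n$ clients, give each the quadratic $|v|^2/(2n)$, and give the two cone penalties to clients at distance $\Delta$. The target is unchanged, so Theorem 6.1 holds with $\alpha=1/n$ and with $\kappa/n$ in place of $\kappa$. Theorem 5.3 is thus optimal up to $d^{o(1)}$ whenever $n=d^{o(1)}$, $\kappa/n$ exceeds a constant, and $R$ and $1/\epsilon$ are polynomial in $d$.

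## 7 Conclusions

For a fixed number of clients, the round complexity of distributed log-concave sampling is $\Delta\sqrt{\min\{\kappa,d\}}$ up to subpolynomial factors. Beyond $\kappa\approx d$, smoothness and strong convexity give no polynomial saving in rounds, and a common minimizer gives none at any $\kappa$. It remains open whether $\sqrt{nd}$ can be replaced by $\sqrt d$ for large $n$. Our sampler also has large logarithmic factors and expensive local barriers, which a practical version would have to reduce.

## A Appendix

### A.1 Proof of Lemma 4.2

We use the conjugation argument of Combes and Thomas (1973). Since $\mathcal K\succeq0$, the operator

$$\mathcal M=H^{1/2}(I+H^{1/2}\mathcal KH^{1/2})^{-1}H^{1/2}$$

is well defined and self-adjoint. Direct multiplication gives $(I+\mathcal KH)^{-1}=I-\mathcal K\mathcal M$. Hence $\mathcal R=\mathcal K-\mathcal K\mathcal M\mathcal K$, which has a continuous kernel.

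For $v\in\mathbb R^2$ with $|v|=\lambda$, the operator $\mathcal K_v=e^{v\cdot r}\mathcal Ke^{-v\cdot r}$ has Fourier multiplier

$$\exp\big(\lambda^2/2-|\omega|^2/2-\mathrm i\,v\cdot\omega\big).$$

Its real part is nonnegative when $|\omega|\le1/\lambda$. Otherwise its modulus is at most $e^{1/2-1/(2\lambda^2)}=1/(2b)$. Therefore

$$\mathrm{Re}\,(I+H^{1/2}\mathcal K_vH^{1/2})\succeq I/2,\qquad\text{and so}\qquad\|e^{v\cdot r}\mathcal Me^{-v\cdot r}\|\le2b.$$

The conjugation is legitimate when $H$ has compact support.

Write $k_r=k(\cdot-r)$. Then

$$\|(\mathcal K\mathcal M\mathcal K)(r,r')\|\le2b\,\|e^{-v\cdot z}k_r(z)\|_{L^2}\,\|e^{v\cdot z}k_{r'}(z)\|_{L^2}\le Cb\,e^{-v\cdot(r-r')}.$$

Taking $v$ parallel to $r-r'$ proves the kernel bound. For general $H$, restrict it to growing discs. The operators $\mathcal M$ converge strongly, so the bound passes to the limit.

Finally, all kernels involved decay exponentially. By Fubini's theorem, the identities $\mathcal T(I+\mathcal KH)=(I+\mathcal KH)\mathcal T=I$ extend to functions of polynomial growth. $\square$

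### A.2 Proof of Lemma 5.1

Let $V=\sum_if_i$. Assumption 3.1 gives $f_i(x)\ge-R-2R^2|x|$. Since $\min V\ge\mathbf E_\pi V-d$, the number $M_0=nR+|\min V|$ is at most $e^{O(L)}$.

For $G_0>2R^2$, define the convex $G_0$-Lipschitz functions

$$\hat f_i(x)=\min_y\{f_i(y)+G_0|x-y|\}\le f_i(x),$$

and let $\hat V=\sum_i\hat f_i$. Fix $x$, let $y_i$ attain these minima, and put $h=\max_i|x-y_i|$.

For $t>1+Rh$, the point $x/t$ is a convex combination of $y_i$, with weight $1/t$, and a point of $B(0,1/R)$. Hence

$$\sum_if_i(y_i)\ge tV(x/t)-(t-1)nR\ge V(x/t)-(t-1)M_0.$$

Put $g=G_0/R$. We have $\hat V(x)\ge\sum_if_i(y_i)+G_0h$ and $e^{-G_0h}=g\int_{1+Rh}^\infty e^{-g(t-1)}dt$. It follows that

$$e^{-\hat V(x)}\le g\int_1^\infty e^{-V(x/t)-(g-M_0)(t-1)}dt.$$

Integrating in $x$ and using $t^d\le e^{d(t-1)}$ gives

$$\int e^{-\hat V}\le\frac g{g-M_0-d}\int e^{-V}.$$

Since $\hat V\le V$, a choice $G_0=e^{O(L)}$ makes the TV error at most $\epsilon$.

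Next, convolve each $\hat f_i$ with a Gaussian of standard deviation $\epsilon/(nG_0\sqrt d)$. This changes $\hat V$ by at most $\epsilon$ uniformly and gives the required derivative bounds. Then add $\epsilon|x|^2/(2R^2)$ to the total potential. This changes the law by $O(\epsilon)$ in TV, because the law is $O(\epsilon)$-close to $\pi$ and $\mathbf E_\pi|X|^2\le R^2$. Rescale so that the quadratic term is $|x|^2/2$, and subtract constants so that $u_i(0)=0$.

Now suppose that Assumption 3.2 holds with $\kappa\le nd$. Then $\alpha$ and $\beta$ lie between $e^{-O(L)}$ and $e^{O(L)}$. Keep the quadratic $n\alpha|x|^2/2$, and apply the infimal convolution to $f_i-\alpha|x|^2/2$. This preserves convexity and $\beta$-smoothness. For large enough $G_0=e^{O(L)}$, it changes nothing on the ball of radius $\sqrt{d/(n\alpha\epsilon)}$ around the mode. Both laws are $n\alpha$-strongly log-concave with this mode, so each has mass at most $\epsilon$ outside the ball. Mollify as before and rescale by $\sqrt{n\alpha}$. Then $\nabla^2U\preceq\kappa I$. $\square$
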